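\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Safe Adaptive Control under Hard State and Input Constraints without Bounds on the Network Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for learning under hard state and input constraints usually rest on a known Lipschitz constant or norm bound. In this paper, it is shown that the number of nodes of a network can replace such a bound. We consider fully actuated systems of any order, with unknown constant inertia and exactly measured state. The drift is a quadratic polynomial plus a Gaussian network with $N$ nodes of fixed width, centers in a known ball, and arbitrary weights. The plant starts at an equilibrium that the actuator holds with a specified reserve, and disturbance and approximation error together occupy a known fraction, below one third, of the input range. For each prescribed maneuver, one continuous-time controller satisfies both constraints on every such plant. It learns the maneuver in time polynomial in $N$ whenever the maneuver can be deformed to rest while keeping the constraints and the reserve. For a fixed single-axis second-order plant with box constraints and $N\to\infty$, matching lower bounds are obtained. The least time needed to reach a target safely is $\Theta(N)$ if all intermediate positions can be held with the reserve. It is $\Theta(N^2)$ if the target lies on a deformable maneuver but behind a slope too steep to hold, and infinite if the plant must cross a point at which it cannot brake. A sampled-data version of the general controller is given under a lower bound on the inertia and a known, arbitrarily small, safe neighborhood of the initial equilibrium.
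\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{controller} that learns a nonlinear plant online has to respect two kinds of limits from the first instant: the state must stay in a safe set, and the input must stay within the range of the actuator. Either limit can be handled with little prior knowledge. Together they force the controller to predict, because a bounded actuator needs room to brake, and braking takes place where the dynamics have not yet been observed. What must be known in advance for this prediction to be reliable is a basic question of safety-critical adaptive control.

Barrier Lyapunov functions \cite{tee} and funnel control \cite{survey} enforce constraints on poorly known plants by letting the input grow near the boundary. When the input is bounded, the available designs either check a feasibility inequality involving known bounds on the dynamics \cite{mishra}, or relax the output constraint during saturation \cite{berger}. Model predictive control (MPC) treats both constraints explicitly. However, its Lyapunov-based and robust adaptive forms rely on a model or on a known uncertainty set \cite{mhaskar,sasfi}.

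Safe exploration offers an alternative, in which a certified region grows as data arrive \cite{sui,berkenkamp,ahmadi}. The closest guarantee to ours is due to Prajapat \emph{et al.} \cite{prajapat}, who learn a connected set of safe policies for general discrete-time systems. They assume a known kernel norm bound, Lipschitz continuity and a known invariant safe set. Yang \emph{et al.} \cite{yang} describe the largest explorable zone for a given Lipschitz bound. Norm bounds are hard to justify in practice, as emphasized in \cite{fiedler}, where a Lipschitz bound is used instead. They can be estimated from data under a distributional assumption on the unknown function \cite{tokmak}.

Recently, Protoulis and Alexandridis \cite{source} combined barrier functionals, a radial basis function neural network (RBFNN) and Lyapunov-based MPC for second-order plants, with the aim of dispensing with uncertainty bounds and Lipschitz constants. In their scheme the actuator limits enter only as a penalty, since a hard bound may conflict with the barrier-based contractive constraint. This leaves open whether any controller can keep both constraints hard without such bounds, and at what cost.

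In this paper, both questions are answered for Gaussian networks. The key observation is that an $N$-node network which has been seen to be small on a convex set has slope $O(N^2)$ there, relative to the size of the set, whatever its weights are. Under Assumptions 1--4 below, which include exact state measurement, a start at a holdable equilibrium and a known disturbance level, the main contributions are:
\begin{itemize}[leftmargin=*]
\item A continuous-time controller is constructed that keeps hard state and input constraints on fully actuated plants of any order, with no bound on the weights, the drift, its slope or the inertia. It learns, in time polynomial in $N$, a prescribed maneuver that is connected to rest through feasible maneuvers (Theorem~\ref{thm:main}). We are not aware of an earlier guarantee of this kind for an unbounded class of nonlinear plants.
\item For single-axis second-order plants with box constraints, this connectedness is shown to be equivalent to an explicit braking condition. For large $N$, no safe controller can improve its limiting threshold (Theorem~\ref{thm:range}).
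\item For the same plants, lower bounds of order $N$ and $N^2$ on the transfer time are proved against all causal controllers, and one controller attains both in the cases listed in Corollary~\ref{cor:tri}. A controller that is safe for every $N$ cannot move an undisturbed plant at all. Thus hard input bounds cannot be added to the problem of \cite{source} for unrestricted smooth drifts.
\item A sample-and-hold version of the general controller is obtained, given a lower bound on the inertia and a small known safe neighborhood of the equilibrium. Its sampling period does not depend on the weights (Proposition~\ref{prop:sampled}).
\end{itemize}

The analytic tools are classical. Markov-type inequalities for exponential sums are treated in \cite{borwein}, our variant is proved by the method of Bernstein classes \cite{roytwarf}, and the passage from such an inequality to a finite test set follows \cite{calvi}. We also use equivalent control \cite{utkin}, and lower bounds by indistinguishable plants as in \cite{xie,saligrama}.

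Section~\ref{sec:form} states the problem and Section~\ref{sec:design} develops the controller. Section~\ref{sec:limits} treats the fundamental limits, and Section~\ref{sec:concl} concludes. Two proofs are placed in the appendices.

\section{Problem Formulation}\label{sec:form}
\subsection{System Dynamics}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The plant is
\begin{equation}\label{eq:plant}
Jy^{(n)}=F(x)+u+d(t),\qquad x(0)=0,
\end{equation}
where $y,u\in\mathbb R^m$, $x=(y,\dot y,\dots,y^{(n-1)})$, and $J$ is an unknown constant symmetric positive definite matrix. The hard constraints are
\begin{equation}\label{eq:con}
x(t)\in\mathcal X,\qquad |u(t)|\le1,
\end{equation}
where $\mathcal X$ is a bounded open set containing the origin. Fix a closed ball $\mathcal D=\{\|x\|\le\Lambda\}$ that contains the unit neighborhood of $\mathcal X$.

\textit{Assumption 1}: The controller measures $x$ exactly and knows the input that it has applied.

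\textit{Assumption 2}: For a known $N\ge1$,
\begin{equation}\label{eq:net}
F_i(x)=f_i(x)+\sum_{j=1}^N w_{ij}e^{-\|x-c_j\|^2},\quad i=1,\dots,m.
\end{equation}
The polynomials $f_i$ of degree at most two, the weights $w_{ij}\in\mathbb R$ and the centers $c_j\in\mathcal D$ are unknown.

\textit{Assumption 3}: The signal $d$ is measurable and $|d(t)|\le\eta$, for a known $\eta\in(0,1/3)$.

\textit{Assumption 4}: $|F(0)|<\beta$, for a known $\beta\in(0,1-3\eta)$.

The class of pairs $(J,F)$ satisfying Assumptions 2 and 4 is denoted by $\mathcal P_N$. It increases with $N$.

\textit{Remark 1}: For $n=2$ and $m=1$, \eqref{eq:plant} is the plant of \cite{source} divided by the product of the control gain and the input limit. The RBFNN approximation error is part of $d$, and $f_i$ accommodates gyroscopic terms with unknown coefficients. Note that $\mathcal P_N$ contains plants whose drift overwhelms the actuator arbitrarily close to the origin.

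\subsection{Preliminaries}
A \emph{jet} is a pair $z=(x,a)$ of a state and a value of $y^{(n)}$. The input that it requires in the absence of disturbances is
\begin{equation}
G(z)=Ja-F(x).
\end{equation}

\begin{lemma}\label{lem:markov}
There is $C_\Lambda\ge1$, depending only on $\Lambda$, such that with $\mu=C_\Lambda N^2$ every plant in $\mathcal P_N$ satisfies
\begin{equation}\label{eq:markov}
|\nabla G_i(z)\cdot(z'-z)|\le\mu\max_{[z,z']}|G_i|
\end{equation}
for all $i$ and all $z,z'\in\mathcal D\times\mathbb R^m$.
\end{lemma}
The proof is given in Appendix~\ref{app:markov}. Throughout, we set
\begin{equation}
\epsilon=\frac{1-3\eta-\beta}{4},\qquad \delta=\frac{\epsilon}{16\mu}.
\end{equation}
A subset $S$ of a compact convex set $Q$ is a \emph{net} of $Q$ if $Q\subset S+\delta(Q-Q)$.

\begin{lemma}\label{lem:net}
Let $Q\subset\mathcal D\times\mathbb R^m$ be compact and convex. Then
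\begin{equation}\label{eq:grad}
|\nabla G_i(z)\cdot\Delta|\le2\mu\max_Q|G|,\quad z\in Q,\ \Delta\in Q-Q.
\end{equation}
If $|G|\le M$ on a net of $Q$, then $|G|\le(1+\epsilon/4)M$ on $Q$. The same statements hold for $F$ on compact convex subsets of $\mathcal D$.
\end{lemma}
\begin{proof}
Write $\Delta=(q-z)-(q'-z)$ with $q,q'\in Q$ and apply \eqref{eq:markov} twice. Integrating \eqref{eq:grad} from a net point to a maximizer gives $\max_Q|G|\le M+(\epsilon/8)\max_Q|G|$. For the last statement, note that $F(x)=-G(x,0)$.
\end{proof}

\subsection{Control Problem Formulation}
A \emph{controller} is any causal rule that acts on the record of $x$ and $u$. Relay laws are understood in the sense of Filippov. A controller is \emph{safe on $\mathcal P_N$} if, for every plant in $\mathcal P_N$ and every admissible $d$, closed-loop solutions exist, and each of them extends to $[0,\infty)$ and satisfies \eqref{eq:con}.

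For a curve $\gamma$, let $x_\gamma(t)$ and $z_\gamma(t)$ denote its state and jet. A \emph{maneuver} is a compactly supported $C^n$ function $\gamma:\mathbb R\to\mathbb R^m$. It is \emph{feasible} if
\begin{equation}\label{eq:feas}
x_\gamma(t)\in\mathcal X,\qquad |G(z_\gamma(t))|<\beta\qquad\text{for all }t.
\end{equation}
It is \emph{continuable} if a $C^n$-continuous path of feasible maneuvers, supported in a common bounded interval, joins it to zero. This is the analogue of the connectedness condition in \cite{prajapat}. Given a maneuver $r$, we seek a controller such that:
\begin{itemize}[leftmargin=*]
\item It is safe on $\mathcal P_N$, whether or not $r$ is feasible.
\item If $r$ is continuable for the actual plant, the output reproduces a time shift of $r$ exactly.
\end{itemize}

\section{Controller Design}\label{sec:design}
\subsection{Control Law and Certification Rule}
Given a command $\gamma\in W^{n,\infty}_{\rm loc}$ with $x_\gamma(0)=0$, we apply componentwise
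\begin{equation}\label{eq:relay}
u=-\sgn s,\qquad s=\Big(\frac{d}{dt}+1\Big)^{n-1}(y-\gamma).
\end{equation}

\begin{lemma}\label{lem:track}
As long as
\begin{equation}\label{eq:cert}
|G(z_\gamma(t))|\le1-\eta-\epsilon\quad\text{a.e.},
\end{equation}
the unique closed-loop solution is $y=\gamma$, $u=G(z_\gamma)-d$.
\end{lemma}
\begin{proof}
The stated pair is a solution. For any solution,
\begin{equation}\label{eq:sdot}
J\dot s=u+d-G(z_\gamma)+\omega,
\end{equation}
where $\omega=F(x)-F(x_\gamma)+JL(x-x_\gamma)$ and $L$ is a fixed matrix. While $|\omega|<\epsilon$, the function $s^TJs$ is nonincreasing. It starts at zero, so $s=0$, $x=x_\gamma$ and $\omega=0$ during that time. Hence $|\omega|$ never reaches $\epsilon$.
\end{proof}

The command is a succession of $C^n$ pieces, called \emph{trials}, each of which will be known to satisfy \eqref{eq:cert} when it starts. A trial is \emph{cleared} if $|u|\le\beta+\eta+\epsilon$ a.e. during its execution. Lemma~\ref{lem:track} gives two properties, with spare margins $\epsilon$ and $\epsilon/2$, respectively:
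\begin{itemize}[leftmargin=2.4em]
\item[(P1)] Along a cleared trial, $|G|\le1-\eta-2\epsilon$.
\item[(P2)] A trial along which $|G|\le\beta+\epsilon/2$ is cleared.
\end{itemize}
Combining (P1) with Lemma~\ref{lem:net} yields the certification rule:
\begin{itemize}[leftmargin=2.4em]
\item[(P3)] If the jets of cleared trials contain a net of $Q$, then $|G|\le1-\eta-\epsilon$ on $Q$.
\end{itemize}
A set on which this last bound has been established is called \emph{certified}. It may contain jets that have never been visited, which is what makes progress possible.

\subsection{Command Generation}
Fix a cube $\mathcal C=\{|z|\le c_0\}$ inside the Euclidean unit ball whose states lie in $\mathcal X$.

\begin{lemma}\label{lem:probe}
There are a symmetric convex body $Q\subset\mathcal C$ and $t_p>0$ such that each $q\in Q$ is the jet at time zero of a maneuver $\xi_q$ that is supported in $[-t_p,t_p]$ and has all its jets in $Q$.
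\end{lemma}
\begin{proof}
It suffices to treat one axis and take products. Let $A_0$ be the companion matrix of a real polynomial of degree $n+1$ with distinct roots on the imaginary axis, and let $e$ be the last unit vector. Choose $P\succ0$ with $A_0^TP+PA_0=0$, and let $Q$ be a small sublevel set of $z^TPz$. The solution of
\[
\dot z=A_0z-\sgn(t)\,ee^TPz,\qquad z(0)=q,
\]
is the jet of its first component. Along it, $z^TPz$ is nonincreasing in $|t|$. It tends to zero uniformly in $q\in Q$, since $(e^TP,A_0)$ is observable. A smooth cutoff at large $|t|$ gives $\xi_q$.
\end{proof}

Let $\|\cdot\|_Q$ be the norm with unit ball $Q$, and put $\nu=(n+1)m$. Choose $S\subset(1-\delta/2)Q$, with $O(\delta^{-\nu})$ points, such that every point of $Q$ is within distance $\delta$ of $S$ in this norm. Since $Q-Q=2Q$, the set $S$ remains a net of $Q$ if each of its points is moved by at most $\delta/2$.

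\textit{$1^{\text{st}}$ Step (start-up)}: For $\sigma,\tau\in(0,1]$, the rescaling
\[
\xi\mapsto\sigma(\tau\sigma)^n\xi\big(t/(\tau\sigma)\big)
\]
acts on jets by the map $D_\sigma$ that multiplies the $i$th derivative by $\sigma(\tau\sigma)^{n-i}$. In particular, $D_\sigma Q\subset\sigma\mathcal C$. Let $\lambda=1+c\delta$, where $c=c(n)>0$ is so small that $D_{\lambda\sigma}^{-1}D_\sigma$ is within $\delta/2$ of the identity in the operator norm of $\|\cdot\|_Q$.

Stage $k$, for $k=\dots,-2,-1,0$, runs all the maneuvers $\xi_q$, $q\in S$, rescaled with $\sigma=\lambda^k$. Its duration is $2t_p\tau\lambda^k\#S$. We choose $\tau$, with $1/\tau=O(\mu^{\nu+1})$, so that these durations sum to at most one. The stages are placed consecutively and accumulate at $t=0$. The start-up ends after stage $0$, or after the first stage containing a trial that is not cleared.

By Assumption 4, there is $\sigma_*\in(0,1]$, independent of $N$ and $d$ for a given plant, such that $|G|<\beta$ on $\sigma_*\mathcal C$. The controller does not know $\sigma_*$. By Lemma~\ref{lem:track} and (P2), all stages with $\lambda^k\le\sigma_*$ are tracked and cleared. If the stage with scale $\sigma$ is cleared, its jets include the net $D_\sigma S$ of $D_{\lambda\sigma}Q$, so (P3) certifies the next stage. Consequently, the start-up is safe and ends at a scale $\sigma_0\ge\sigma_*$ for which
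\begin{equation}
Q_0=D_{\sigma_0}Q\quad\text{is certified.}
\end{equation}

\textit{$2^{\text{nd}}$ Step (continuation)}: A \emph{proposal} consists of a polygonal path of maneuvers $\gamma_\theta$, $0\le\theta\le1$, from $0$ to $r$, and a number $\alpha\in(0,1]$. Writing $z_\theta$ for the jet of $\gamma_\theta$, we require that the states of $z_\theta(t)+\alpha\mathcal C$ lie in $\mathcal X$ for all $\theta,t$.

Put $B=\alpha Q_0$ and $S_B=\alpha D_{\sigma_0}S$, and let $\xi_q^B$, $q\in S$, be the maneuvers of the last start-up stage multiplied by $\alpha$. In the \emph{round} at $\theta$, choose times $t_i$ such that every point of $z_\theta(\mathbb R)$ is within $\delta/4$ of some $z_\theta(t_i)$ in $\|\cdot\|_B$. Then run, one after another, all the trials
\begin{equation}
\gamma_\theta+\xi_q^B(\cdot-t_i).
\end{equation}
Their jets lie in the tube $\mathcal Z_\theta=z_\theta(\mathbb R)+B$ and include every set $z_\theta(t_i)+S_B$.

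The tube $\mathcal Z_0=B$ is certified. Suppose that the round at $\theta$ is cleared, and let
\begin{equation}\label{eq:step}
\sup_t\|z_{\theta'}(t)-z_\theta(t)\|_B\le\delta/4.
\end{equation}
For each $t$, one of the sets $z_\theta(t_i)+S_B$ is then a net of $z_{\theta'}(t)+B$, so $\mathcal Z_{\theta'}$ is certified. We advance $\theta$ in the largest equal steps allowed by \eqref{eq:step}. The proposal is abandoned after a trial that is not cleared. If all its rounds are cleared, $r$ is commanded repeatedly from then on.

Finally, fix a countable set $\mathcal V$ of smooth maneuvers that approximates every maneuver arbitrarily well in $C^n$. Enumerate, independently of $N$, all polygons from $0$ to $r$ with intermediate vertices in $\mathcal V$, paired with all $\alpha\in\{1,1/2,1/3,\dots\}$. The controller tries the entries that are proposals in this order, and rests for one time unit after every entry.

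\subsection{Closed-loop Analysis}
\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold and let $r$ be a maneuver. The above controller depends only on $n,m,N,\Lambda,\mathcal X,\eta,\beta$ and $r$, and has the following properties:
\begin{enumerate}[leftmargin=*]
\item It is safe on $\mathcal P_N$, and the closed-loop solution is unique.
\item If $r$ is continuable for the plant, the output reproduces $r$ exactly after a time of at most $CN^k$. Here $k$ depends only on $n$ and $m$, while $C$ depends on the plant and the remaining design data, but not on $N$ or $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
As shown in the two steps, every commanded jet satisfies \eqref{eq:cert} and has its state in $\mathcal X$. Trials accumulate only at $t=0$. Lemma~\ref{lem:track} therefore proves 1).

If $r$ is continuable, the jets of a path joining it to zero form a compact subset of the open set $\{x\in\mathcal X,\ |G|<\beta\}$. Hence, for some entry of the list, all sets $z_\theta(t)+\alpha\mathcal C$ lie in this open set. By (P2), that entry succeeds if no earlier one does. Its position in the list does not depend on $N$ or $d$.

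For each entry up to this one, $B$ contains a ball of radius $c\alpha\sigma_*^{n+1}\tau^n$, with $c>0$ fixed. There are thus $O((\delta\tau^n)^{-1})$ rounds. Each needs $O((\delta\tau^n)^{-\nu})$ times $t_i$, taken in a fixed bounded interval, and $O(\delta^{-\nu})$ trials of bounded duration for each $t_i$. Since $1/\delta=O(N^2)$ and $1/\tau=O(N^{2\nu+2})$, 2) follows.
\end{proof}

\textit{Remark 2}: Safety does not depend on where the proposals come from. They may be supplied by an MPC scheme with an adaptive model, such as that of \cite{source}. The enumeration serves only to guarantee that a successful proposal is eventually tried.

\textit{Remark 3}: Assumption 2 enters this section only through \eqref{eq:markov}. That inequality also holds, with an unspecified finite $\mu$, for $F_i=\sum_{j\le N}w_{ij}\varphi_j(x,\vartheta)$, where the $\varphi_j$ are real analytic near $\mathcal D\times\Theta$, the parameter $\vartheta$ lies in a compact set $\Theta$, and the $w_{ij}$ are arbitrary. Indeed, by \cite{fefferman}, consider finitely many functions that are holomorphic on a fixed disc of radius greater than one and depend real analytically on a parameter. Their linear combinations satisfy $\max_{|\zeta|\le1}|g|\le C\max_{|\zeta|\le1/2}|g|$, uniformly on compact parameter sets. Montel's theorem and Cauchy's estimate then bound $|g'|$ on $[-1/2,1/2]$ by a constant times the maximum of $|g|$ there. Applied to $1$, $\zeta$ and the restrictions of the $\varphi_j$ to short segments, this gives \eqref{eq:markov}; for a long segment one uses its initial part. Theorem~\ref{thm:main} thus extends to these models, with a time bound polynomial in $\mu$.

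\subsection{Sampled-data Implementation}
The sampled controller holds the value of \eqref{eq:relay} over periods of length $T_s$, begins the start-up at a finite stage $k_0$, and tries a finite list of proposals. If none succeeds, it commands rest. Each trial is divided into windows of length between $\sqrt{T_s}$ and $2\sqrt{T_s}$, and is cleared if the mean of $u$ over each window has norm at most $\beta+\eta+\epsilon$.

\begin{prop}\label{prop:sampled}
Fix $N$, $k_0$, the list and $J_0>0$. There are $T^*,C>0$ such that the following holds for all $T_s\le T^*$, all admissible $d$, and all plants in $\mathcal P_N$ with
\begin{equation}\label{eq:seed}
J\succeq J_0I,\qquad |G|\le\beta\ \text{ on }\lambda^{k_0}\mathcal C.
\end{equation}
The sampled controller satisfies \eqref{eq:con} and $|x-x_\gamma|\le CT_s$ at all times. It eventually commands $r$ if, for some listed proposal, $|G|\le\beta$ on all sets $z_\theta(t)+\alpha\mathcal C$.
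\end{prop}
\begin{proof}
All constants in this proof are independent of the plant. Only finitely many trials and finitely many shapes of certified bodies can occur. Hence the commanded jets have a common modulus of continuity, and their states lie in a compact subset of $\mathcal X$.

A certified body is a net of its concentric dilation by $1+\delta$. By Lemma~\ref{lem:net}, $\nabla G$ is therefore uniformly bounded on a neighborhood of fixed width of every certified body. In particular, $J$ is uniformly bounded. While the error is below that width, \eqref{eq:sdot} holds with
\[
|\omega(t)|\le C_1|x(t)-x_\gamma(t)|\le C_2\sup_{t'\le t}|s(t')|.
\]
While also $|\omega|\le\epsilon/2$, we have $|\dot s|\le C_3$. Thus $u_i=-\sgn s_i$ unless $|s_i|\le C_3T_s$, and
\[
\frac{d}{dt}\frac{s^TJs}{2}\le-\frac\epsilon2\sum_i|s_i|+2mC_3T_s.
\]
It follows that $|s|\le C_4T_s$. For small $T_s$, both provisos therefore persist, and $x\in\mathcal X$.

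Integrating \eqref{eq:sdot} over a window shows that the mean of $u+d$ differs from $G(z_\gamma(t))$ by a quantity that tends to zero with $T_s$, uniformly for $t$ in the window. The spare margins in (P1) and (P2) absorb this difference. The first stage is certified by \eqref{eq:seed}, and induction over the trials completes the proof.
\end{proof}

\textit{Remark 4}: Every plant in $\mathcal P_N$ satisfies \eqref{eq:seed} for some $k_0$ and $J_0$. No fixed period works for the whole class: if $m=1$, $F=0$ and $J$ is small, one of the disturbances $d=\pm\eta$ expels the state during the first period.

\section{Fundamental Limits for Second-Order Plants}\label{sec:limits}
We now take $n=2$, $m=1$, $x=(y,v)$ and $\mathcal X=(-\bar y,\bar y)\times(-\bar v,\bar v)$, as in \cite{source}. A plant $(J,F)\in\mathcal P_{N_0}$ is fixed, and $N\ge N_0$ is the network size against which the controller must be safe. Constants may depend on the plant, but not on $N$ or $d$.

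The lower bounds use only one property of controllers. A record $(x,u)$ produced on $[0,t_0]$ with one plant is also a closed-loop solution for any other plant and disturbance whose equation it satisfies.

\subsection{Learnable Maneuvers}
Let $\Phi(y)=\sgn(y)F(y,0)$ be the outward drift at rest. A path of maneuvers $\gamma_\theta$ is \emph{$\rho$-regular} if $\ddot\gamma_\theta(t)\ne0$ whenever $\dot\gamma_\theta(t)=0$ and $|\gamma_\theta(t)|\ge\rho$. The following lemma is proved in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
A feasible maneuver $r$ with $\Phi<\beta$ on its range is continuable. If it visits $y^*>0$, then for every $\rho>0$ there is a $\rho$-regular polygon of feasible maneuvers that starts at $0$, has its other vertices in $\mathcal V$, and ends at a maneuver visiting $y^*$.
\end{lemma}

\begin{theorem}\label{thm:range}
Under Assumptions 1--4, the following hold:
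\begin{enumerate}[leftmargin=*]
\item A feasible maneuver is continuable if and only if $\Phi<\beta$ at every position that it visits.
\item Let $0<|y_1|<\bar y$ and $\Phi(y_1)>1-3\eta$. For all large $N$, no controller that is safe on $\mathcal P_N$ brings the plant to $y_1$ under the constant disturbance $d=\eta\sgn y_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in 1) is Lemma~\ref{lem:path}. Conversely, each positive position visited by a continuable maneuver is the maximum of some maneuver on the path. At that maximum $v=0$ and $a\le0$, so $F(y,0)=Ja-G<\beta$. Negative positions are symmetric.

For 2), let $y_1>0$. There is a continuous function $h$ with $h(0)<\beta-|F(0)|$ and
\begin{align*}
&0<h(y)<2\eta &&\text{on }[-\bar y,y_1],\\
&F(y,0)+h(y)>1-\eta &&\text{on }[y_1,\bar y].
\end{align*}
The span of the functions $e^{-(y-c)^2}$, $0\le c\le1$, is dense in $C[-\bar y,\bar y]$, because its closure contains every $y^ke^{-y^2}$. We may thus take $h$ in this span. With $H=e^{-v^2}h(y)$, the plant $(J,F+H)$ belongs to $\mathcal P_N$ for large $N$.

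Suppose that $y_1$ is first reached at $t_0$, so that $v(t_0)\ge0$. The record up to $t_0$ is also produced by the second plant with the admissible disturbance $\eta-H(x(t))$. Continue that disturbance by $\eta$. There are $c,v_0>0$ such that every admissible input gives $\dot v\ge c$ whenever $|v|\le v_0$ and $y$ is in a neighborhood of $[y_1,\bar y]$. Hence $v(t)\ge\min\{v_0,c(t-t_0)\}$ until the state leaves $\mathcal X$, contradicting safety.
\end{proof}

\textit{Remark 5}: Since $\beta$ may be arbitrarily close to $1-3\eta$, the threshold is exact. Consider a maneuver within $\mathcal X$ that needs an input smaller than $1-3\eta$. If $\sup\Phi<1-3\eta$ on its range, it can be learned safely for every $N$, with a suitable $\beta$. If $\sup\Phi>1-3\eta$, it cannot be learned safely for large $N$. A controller that knows the plant can execute it in both cases, by Lemma~\ref{lem:track}.

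\subsection{Lower Bounds on the Transfer Time}
Fix a target $y^*\in(0,\bar y)$. The \emph{transfer time} is the first time at which $y=y^*$.

\begin{theorem}\label{thm:lower}
Under Assumptions 1--4, there is $c>0$ such that, for all large $N$ and every controller that is safe on $\mathcal P_N$:
\begin{enumerate}[leftmargin=*]
\item With $d=0$, the transfer time is at least $cN$.
\item If $F(y_1,0)<-(1-\eta)$ for some $y_1\in(0,y^*)$, then with $d=-\eta$ the transfer time is at least $cN^2$.
\end{enumerate}
A controller that is safe on every $\mathcal P_N$ keeps $y\equiv0$ when $d=0$.
\end{theorem}
\begin{proof}
Let $d$ be the constant $0$ or $-\eta$. Call $t_0$ a \emph{record time} if $p=y(t_0)$ equals $\max_{t\le t_0}y(t)$. We first prove that
\begin{equation}\label{eq:speed}
v(t_0)\le C/N\quad\text{at every record time.}
\end{equation}
Put $K=N-N_0-1$ and fix $\eta'>0$ with $2\eta'<\min\{\eta,\beta-|F(0)|\}$. Let $\chi(y)$ be the affine function of $e^{2y/K}$ with $\chi(-\bar y)=-1$ and $\chi(p)=1$. With $T_K$ the Chebyshev polynomial, define
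\[
H(y,v)=\eta'e^{-y^2-v^2}\big(T_K(\chi(y))-1\big).
\]
This is a Gaussian network with the $K+1$ centers $(j/K,0)$, $0\le j\le K$. For $-\bar y\le y\le p$ we have $-2\eta'\le H\le0$. Thus $(J,F+H)\in\mathcal P_N$, and this plant produces the same record up to $t_0$ with the admissible disturbance $d-H(x(t))$. Continue that disturbance by zero.

For $y\ge p$, convexity gives $\chi(y)\ge1+(y-p)/\bar y$ and $T_K(\chi)\ge1+K^2(\chi-1)$. Hence $H\ge c_1K^2(y-p)$ in this part of $\mathcal X$, where $c_1=\eta'e^{-\bar y^2-\bar v^2}/\bar y$. Let $M=1+\sup_{\mathcal X}|F|$. As long as $v>0$, every admissible input gives
\begin{align*}
Jv^2&\ge Jv(t_0)^2+c_1K^2(y-p)^2-2M(y-p)\\
&\ge Jv(t_0)^2-M^2/(c_1K^2).
\end{align*}
If the last expression were positive, the second plant would leave $\mathcal X$. This proves \eqref{eq:speed}.

By \eqref{eq:speed}, the running maximum of $y$ is Lipschitz with constant $C/N$, which proves 1). Letting $N\to\infty$, and arguing symmetrically for the running minimum, proves the last statement.

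For 2), choose $[y_-,y_+]\subset(0,y^*)$ and $v_0,c_2>0$ such that $\dot v\le-c_2$ for $y\in[y_-,y_+]$, $|v|\le v_0$ and all $|u|\le1$. Let $N$ be large. From a record in the middle third of this interval, \eqref{eq:speed} forces a stop within a distance $C^2/(2c_2N^2)$. The velocity then stays negative until $y\le y_-$, so at least $(y_+-y_-)/(3\bar v)$ time units pass before the next record. Crossing the middle third requires $\Omega(N^2)$ such episodes.
\end{proof}

\subsection{Order-Optimal Controller}
The controller first runs the start-up. The set $Q_0$ contains the jets $(0,0,\pm a_0)$, where $a_0$ is a known fixed multiple of $\sigma_0\ge\sigma_*$. Since $|G|\le1$ at both, $J\le1/a_0$. Put
\[
A=\min\Big\{1,\frac{\epsilon a_0}{4},\frac{\bar v^2}{2y^*}\Big\},\qquad\lambda_1=1+\frac\delta3,
\]
and call a trial \emph{slow} if $|\ddot\gamma|\le A$. Along a slow trial, $|G+F|\le\epsilon/4$. Hence (P1) and Lemma~\ref{lem:net} give:
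\begin{itemize}[leftmargin=2.4em]
\item[(P4)] If the states of cleared slow trials contain a net of a compact convex set $R\subset\mathcal X$, then $|F|\le1-\eta-3\epsilon/2$ on $R$, and every slow trial in $R$ satisfies \eqref{eq:cert}.
\end{itemize}
The first two schedules below accumulate at their starting times. Their early trials lie where $|F|<\beta$, so they are tracked and cleared, as in the start-up.

\textit{$1^{\text{st}}$ Step (short moves)}: Put $p_k=y^*\lambda_1^k$ for $k\le0$, and $\kappa^2=2A(\lambda_1-1)/\pi$. Trial $k$ moves from $p_{k-1}$ to $p_k$, back, and forward again. Each leg is a rescaled copy of $t-\sin(2\pi t)/(2\pi)$, $0\le t\le1$, with peak acceleration $A$. It lasts $(2\pi(\lambda_1-1)p_{k-1}/A)^{1/2}$ and has peak speed $\kappa\sqrt{p_{k-1}}$. All trials up to $k$ lie in the convex set
\[
R_k=\{0\le y\le p_k,\ |v|\le\kappa\sqrt y\}\subset\mathcal X.
\]

The trials before $k$ form a net of $R_k$. Indeed, let $(y,v)\in R_k$ with $p_j<y\le p_{j+1}$. Then $|v|/\lambda_1\le\kappa\sqrt{p_{j-1}}$, so trial $j$ visits a state $(y',v/\lambda_1)$, and
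\[
|y-y'|\le\tfrac23\delta p_k,\qquad|v-v/\lambda_1|\le\tfrac13\delta\kappa\sqrt{p_k}.
\]
The symmetric convex set $R_k-R_k$ contains $(p_k,0)$ and $(0,\kappa\sqrt{p_k})$, so the difference lies in $\delta(R_k-R_k)$. The origin is a limit of the states $(p_j,0)$.

By (P4), trial $k$ is safe if the earlier ones were cleared. Summing the geometric series shows that the whole schedule lasts $O(\delta^{-1/2})=O(N)$. If trial $0$ is executed, the controller stays at $y^*$. If a trial $k<0$ is not cleared, it returns to the origin by one leg of peak acceleration $\kappa^2/2$ and goes on to the next step. That leg lies in $R_k$ and lasts $O(N)$.

\textit{$2^{\text{nd}}$ Step (neighborhood of the origin)}: Let $\gamma^\circ$ be a maneuver whose states stay in the unit disc and cover the unit circle. To obtain one, solve $\ddot y=-y-b(t)\dot y$ with $x(0)=(1,0)$ and cut off at large $|t|$. Here $b$ is smooth and nondecreasing, vanishes on $[-\pi,\pi]$, and equals $\sgn t$ for $|t|\ge4$.

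With $a_1=A/\max|\ddot\gamma^\circ|\le1$, run the slow trials $a_1\sigma^2\gamma^\circ(t/\sigma)$ for $\sigma=\sigma_1\lambda_1^k$, $k\le0$, where $\sigma_1^2<\bar y$ and $0<\sigma_1<\bar v$. Such a trial stays in the ellipse $E_\sigma$ with semi-axes $a_1\sigma^2$ and $a_1\sigma$, and covers its boundary. Every nonzero point of $E_\sigma$ is carried to the boundary of an earlier ellipse by relative changes of at most $2(\lambda_1-1)$ in its coordinates. The earlier trials thus form a net of $E_\sigma$, and (P4) applies.

We stop after $k=0$ or after the first trial that is not cleared. This takes time $O(1/\delta)=O(N^2)$. On the last ellipse $E$ we have $|F|\le1$. By (P2), $E$ contains a disc about the origin whose radius $\rho_*>0$ does not depend on $N$ or $d$.

\textit{$3^{\text{rd}}$ Step (swinging)}: Enumerate, independently of $N$, the pairs formed by $\rho\in\{1,1/2,\dots\}$ and a $\rho$-regular polygon $\gamma_\theta$ that starts at $0$, has its other vertices in $\mathcal V$, and has states $x_\theta(t)\in\mathcal X$. Skip an entry unless $E$ contains the disc of radius $2\rho$ about the origin. Otherwise run $\gamma_0,\gamma_h,\gamma_{2h},\dots,\gamma_1$, stopping after a trial that is not cleared. The step $h$ is given by the next lemma. One time unit of rest follows every entry.

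\begin{lemma}\label{lem:swing}
There is a step $h\ge c/\mu$, computed from the entry, $\mu$ and $a_0$, such that $\gamma_{\theta+h}$ satisfies \eqref{eq:cert} whenever $\gamma_0,\gamma_h,\dots,\gamma_\theta$ have been cleared. For a given plant and entry, $c>0$ does not depend on $N$ or $d$.
\end{lemma}
\begin{proof}
Let $U_\theta=\{(\gamma_\theta(t),\alpha\dot\gamma_\theta(t)):t\in\mathbb R,\ 0\le\alpha\le1\}$ be the region between the closed curve $x_\theta$ and the axis $v=0$. Take a point of $U_\theta$ that is on neither the axis nor the curve. The vertical ray from it, directed away from the axis, meets the curve. All crossings are transversal and have the same direction, because $\dot y=v$. The winding number of $x_\theta$ about the point is therefore nonzero. Since $x_0\equiv0$, the point lies on a curve $x_{\theta'}$ with $\theta'\le\theta$.

Next, there is $\ell\in(0,1/4]$ such that, whenever $\|x_\theta(t)\|\ge\rho$, the set $U_\theta$ contains a disc of radius $\ell$ with $x_\theta(t)$ on its boundary. Near a point with $v\ne0$, the curve is a smooth graph over the $y$-axis, and the side facing that axis lies in $U_\theta$. Near a point with $v=0$, regularity makes it a smooth graph over the $v$-axis with a nondegenerate extremum, and the inner side lies in $U_\theta$. Both descriptions, and a bound on the curvature, are locally uniform in $(\theta,t)$. Compactness gives $\ell$.

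Let $C_1$ bound $\|\partial_\theta z_\theta\|$ and $|\ddot\gamma_\theta|$, and require $C_1h\le\min\{\delta\ell,\rho\}$. By the first paragraph and continuity, each point of such a disc is within $C_1h$ of the state of a cleared trial. These states contain a net of the concentric disc of radius $\ell+C_1h$, which lies in $\mathcal D$ and contains $x_\theta(t)$ and $x_{\theta+h}(t)$. At the net points, $|F|\le1+C_1/a_0$. Lemma~\ref{lem:net} gives $\|\nabla F\|\le C_2\mu$ on the larger disc.

If instead $\|x_\theta(t)\|<\rho$, both states lie in the disc of radius $2\rho$ about the origin. There $|F|\le1$, and \eqref{eq:grad} gives a bound of the same form. In either case,
\[
|G(z_{\theta+h}(t))-G(z_\theta(t))|\le(C_2\mu+1/a_0)C_1h.
\]
Choose $1/h$ to be the least integer for which the earlier requirement holds and this bound is at most $\epsilon$. Then (P1) proves the claim.
\end{proof}

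\begin{theorem}\label{thm:upper}
Under Assumptions 1--4, the controller of this subsection does not depend on the plant and is safe on $\mathcal P_N$. For all large $N$ and every admissible $d$, its transfer time is:
\begin{enumerate}[leftmargin=*]
\item at most $CN$, if $|F(y,0)|<\beta$ on $[0,y^*]$;
\item at most $CN^2$, if some continuable maneuver visits $y^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Safety follows from (P4) and Lemmas~\ref{lem:track} and~\ref{lem:swing}. In case 1), $\kappa\to0$ as $N\to\infty$. For large $N$ we thus have $|F|<\beta$ on $R_0$, and (P2) shows that every trial of the first step is cleared.

In case 2), apply Theorem~\ref{thm:range} and Lemma~\ref{lem:path} with a listed $\rho\le\rho_*/2$. This gives an entry, independent of $N$ and $d$, that is not skipped, has all its trials cleared, and reaches $y^*$. The first two steps take time $O(N^2)$. By Lemma~\ref{lem:swing}, so does each of the finitely many entries up to this one.
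\end{proof}

Let $\mathcal T_N$ be the infimum, over all controllers that are safe on $\mathcal P_N$, of the worst-case transfer time over admissible disturbances. Theorems~\ref{thm:range}--\ref{thm:upper} give the following.

\begin{corollary}\label{cor:tri}
For the fixed plant, as $N\to\infty$:
\begin{enumerate}[leftmargin=*]
\item $\mathcal T_N=\Theta(N)$ if $|F(y,0)|<\beta$ on $[0,y^*]$.
\item $\mathcal T_N=\Theta(N^2)$ if a continuable maneuver visits $y^*$ and $F(y,0)<-(1-\eta)$ somewhere in $(0,y^*)$.
\item $\mathcal T_N=\infty$ for large $N$ if $F(y,0)>1-3\eta$ somewhere in $(0,y^*]$.
\end{enumerate}
\end{corollary}

\textit{Remark 6}: All three cases occur when the box is wide enough. The first contains $F=0$. The second contains the spring $F=-ky$ with $ky^*>1$, for which a slowly modulated resonant oscillation is continuable. The third contains $F=ky(1-y)$ with $k>4$ and $y^*=1$, which resembles a pendulum released from the upright position. A controller that knows this last plant can pass through $y^*$ and return, along a truncated homoclinic orbit with arbitrarily small $|G|$.

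\section{Conclusions}\label{sec:concl}
For fully actuated plants that start at a holdable equilibrium, with exact state measurement and a known disturbance level, the size of a Gaussian network is enough prior knowledge to learn under hard state and input constraints. No bound on the weights is needed. For single-axis second-order plants, the price of allowing $N$ nodes is a transfer time of order $N$ or $N^2$ in the cases of Corollary~\ref{cor:tri}, and unrestricted approximation power is incompatible with safe motion.

The sharp rates are proved only for that class and in continuous time. For a target on a continuable maneuver with $\min_{[0,y^*]}F(y,0)$ between $-(1-\eta)$ and $-\beta$, the order is located only between $N$ and $N^2$. The constants produced by enumeration may be very large, and no experimental claim is made. Measurement noise, unmatched uncertainty and efficient generation of proposals remain open.

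\appendices
\section{Markov Inequality for Gaussian Networks}\label{app:markov}
We prove Lemma~\ref{lem:markov}. Parametrize $[z,z']$ affinely by $\zeta\in I=[-1,1]$. The restriction of $G_i$ is the entire function
\[
g(\zeta)=q(\zeta)+e^{-b\zeta^2}\sum_{j=1}^N\tilde w_je^{b_j\zeta},
\]
where $\deg q\le2$, $0\le b\le\Lambda^2$ and $|b_j|\le4\Lambda^2$. In this appendix, $\|\cdot\|_\varrho$ is the maximum on the complex disc $|\zeta|\le\varrho$, and $\|\cdot\|_I$ is the maximum on $I$.

We have $g'''=e^{-b\zeta^2}g_1$, where $g_1$ is annihilated by the operator $\prod_j(d/d\zeta-b_j)^4$ of order $M=4N$. With $R=8\Lambda^2M$, the numbers $e_k=|g_1^{(k)}(0)|R^{-k}$ therefore satisfy
\[
e_{k+M}\le\sum_{i=1}^M\binom Mi(2M)^{-i}e_{k+M-i}.
\]
The coefficients sum to at most $e^{1/2}-1<1$. For $k<M$, Cauchy's estimate gives $e_k\le k!R^{-k}\|g_1\|_1\le\|g_1\|_1$. By induction this bound holds for all $k$, so $\|g_1\|_{20}\le e^{20R}\|g_1\|_1$. Moreover, $\|g_1\|_1\le6e^{\Lambda^2}\|g\|_2$, and $g(0),g'(0),g''(0)$ are bounded by $\|g\|_2$. Integrating three times yields
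\[
\|g\|_{20}\le e^{C_0N}\|g\|_2,
\]
with $C_0$ depending only on $\Lambda$.

Choose $K=O(N)$ with $e^{C_0N}2^{-K}\le1/4$. Let $p$ be the Taylor polynomial of $g$ of degree $K$, and put $E=\|g-p\|_2$. Cauchy's estimate gives
\begin{equation}\label{eq:tail}
E\le10^{-K}\|g\|_{20}\le\tfrac14\,5^{-K}\|g\|_2.
\end{equation}
We use two classical inequalities for polynomials of degree at most $K$ \cite{borwein}. Bernstein's growth inequality gives $\|p\|_2\le(2+\sqrt5)^K\|p\|_I$, and Markov's inequality gives $\|p'\|_I\le K^2\|p\|_I$. By the first, $\|g\|_2\le5^K(\|g\|_I+2E)$. Substituting into \eqref{eq:tail} shows that $E\le\|g\|_I/2$. By the second, and Cauchy's estimate for $(g-p)'$,
\[
\|g'\|_I\le K^2(\|g\|_I+E)+E\le2K^2\|g\|_I.
\]
Since $\nabla G_i(z)\cdot(z'-z)=2g'(-1)$, \eqref{eq:markov} holds with any $\mu\ge4K^2$.\hfill$\square$

\section{Contraction of Second-Order Maneuvers}\label{app:path}
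We prove Lemma~\ref{lem:path}. The path will follow an initial part of the maneuver and then return to rest, never moving faster than the remaining arcs of the maneuver.

\textit{$1^{\text{st}}$ Step (reduction to a spline)}: A \emph{rough path} is a family of $W^{2,\infty}$ functions that is continuous in the supremum norm, has a common compact support and states in a compact subset of $\mathcal X$, and satisfies $|G|\le\beta'$ a.e. for some $\beta'<\beta$. Its accelerations are uniformly bounded. Since $G$ is affine in $a$, convolution in time with a nonnegative mollifier of width $h$ turns it into a $C^2$-continuous path with $|G|\le\beta'+O(h)$. The mollifications of $r$ tend to $r$ in $C^2$ as $h\to0$. It therefore suffices to join $0$ to $r$ by a rough path.

Let $r$ be supported in $[0,t_f]$. Approximate $\ddot r$ uniformly by a step function on a fine uniform partition, with vanishing zeroth and first moments. This gives a $C^1$ piecewise quadratic function $\hat r$ supported in $[0,t_f]$. We take it so close to $r$ that the segment between them is a rough path and $\sup\Phi<\beta$ on the range $Y$ of $\hat r$. After adding a small generic combination of quadratic B-splines, the acceleration is nonzero on every piece, and the velocity is nonzero at every interior knot.

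Thus $\hat r$ stops finitely often, at positions $p_0=0,p_1,\dots,p_K=0$, and reverses at every interior stop. On arc $j$, from $p_{j-1}$ to $p_j$, its speed is a function $\phi_j(y)$. The square $\phi_j^2$ is Lipschitz and is bounded below by a positive constant times the distance to the ends of the arc.

\textit{$2^{\text{nd}}$ Step (slowed arcs)}: Choose $\beta'<\beta$ larger than $\sup_Y\Phi$, than $|F(0)|$, and than the essential supremum of $|G|$ along $\hat r$. Consider
\begin{equation}\label{eq:center}
J\ddot y=F(y,\dot y)-\beta'\sgn y,
\end{equation}
with the second argument of $F$ saturated at $\pm\bar v$. There are $c,v_0>0$ such that its solutions satisfy
\begin{equation}\label{eq:inward}
-\sgn(y)\,\ddot y\ge c\quad\text{for }y\in Y\setminus\{0\},\ |\dot y|\le v_0.
\end{equation}

Take a position $q$ on arc $j$ and a speed $w\in[0,\phi_j(q)]$. Let $\psi(y)$ be the speed of the solution of \eqref{eq:center} that leaves $q$ with speed $w$ in the direction of the arc. Let $q'$ be the position at which it next stops or reaches $p_j$, whichever comes first. The \emph{slowed arc} moves from $q$ to $q'$ with speed $\min\{\psi,\phi_j\}$. It is empty, with $q'=q$, if $w=0$ and the arc does not point toward the origin at $q$. Acceleration is half the derivative of the squared speed with respect to $y$. Hence the jet of a slowed arc agrees a.e. with that of one of the two motions, and $|G|\le\beta'$.

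By \eqref{eq:inward}, a solution of \eqref{eq:center} cannot stop while approaching the origin, crosses $y=0$ with positive speed, and stops only transversally. A solution starting near $x=0$ stops after a correspondingly short distance. Thus $q'$ and the speed profile depend continuously on $(q,w)$. Furthermore, \eqref{eq:inward} and the bound on $\phi_j$ give
\[
\min\{\psi,\phi_j\}^2\ge c'\operatorname{dist}(y,\{q,q'\}),
\]
with a uniform $c'>0$. The reciprocal speeds are therefore uniformly integrable. Consequently, the duration of the slowed arc and the arc as a function of time depend continuously on $(q,w)$, also where it becomes empty.

\textit{$3^{\text{rd}}$ Step (return to rest)}: For a time $\theta$ on arc $i$, follow $\hat r$ until $\theta$, and then follow the slowed arc from the current state. Call its endpoint $q_i$. For $j=i+1,\dots,K$, follow the slowed arc from rest at $q_{j-1}$ if arc $j$ passes over $q_{j-1}$, and call its endpoint $q_j$. Otherwise skip arc $j$ and put $q_j=q_{j-1}$.

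By induction, $q_j$ lies between $0$ and $p_j$. Indeed, a slowed arc heading toward the origin ends at $p_j$ or after reaching the origin, and one heading away stays between $0$ and $p_j$. If arc $j$ is skipped, $q_{j-1}$ already lies between $0$ and $p_j$. In particular $q_K=0$, and we continue by rest.

At a transition between following and skipping arc $j$, either $q_{j-1}=p_j$, or $q_{j-1}=p_{j-1}$ and the arc leads away from the origin. In both cases the slowed arc is empty. The constructions also agree when $\theta$ is a stop between two arcs. The resulting family is thus continuous in $\theta$. Its states lie between the arcs of $\hat r$ and the axis $v=0$, hence in a compact subset of the box. It is a rough path from $0$ to $\hat r$, which proves that $r$ is continuable.

\textit{$4^{\text{th}}$ Step (regularity)}: Suppose that $r$ visits $y^*$. After enlarging $r$ slightly, we may assume that $\max\hat r>y^*$. On each maximal time interval where $\hat r\ne0$, replace it by one outward and one inward motion. At each position, their speeds are the largest outward and inward speeds that $\hat r$ has there during that interval.

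Both speeds are positive strictly between the origin and the extreme position. This is because every interior stop is a reversal, so the first outward and the last inward crossing of a position are not stops. The speeds at $y=0$ are unchanged, and $|G|\le\beta'$ holds as in the second step. The new function is again piecewise quadratic with nonzero accelerations, and each stop away from the origin is a turn toward the origin.

Apply the third step to this function. Every member of the resulting path consists of pieces of it and of solutions of \eqref{eq:center}. Hence, for each $\rho>0$, there are $c'',v_1>0$ such that $-\sgn(y)\ddot y\ge c''$ a.e. wherever $|y|\ge\rho/2$ and $|\dot y|\le v_1$. A fine mollification is therefore a $\rho$-regular path of feasible maneuvers whose last member exceeds $y^*$. These properties persist under small $C^2$ perturbations of the path, so a polygon with vertices in $\mathcal V\cup\{0\}$ has them as well.\hfill$\square$

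\end{document}
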